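\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Decay Law of Perfectly Open Chaotic Systems without Time-Reversal Symmetry: a Proof by a Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The decay law $K(\tau)$ of an open chaotic system is the Fourier transform of the two-point correlation function of its scattering matrix. Sokolov found this law, its distribution of decay rates and the relation of that distribution to the resonance widths, for the Gaussian unitary ensemble with a fixed number of perfectly coupled channels in the limit of many levels. His derivation starts from an integral obtained by supersymmetry. We prove the same result directly from the random matrix model. For a random unitary map, orthogonality of characters turns the probability of escape at a given step into a telescoping sum, whose two end terms become the two terms of the decay law. A second moment estimate carries the answer over to the Gaussian ensemble. No supersymmetry or saddle point calculation is used.
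\end{abstract}
\maketitle

\section{Introduction}

A collision with a chaotic target excites many resonances at once. Each of them decays exponentially, but they interfere, and the outgoing flux follows a more complicated law. In the random matrix theory of scattering \cite{VWZ,Review} this law is obtained by Fourier transforming the energy correlation function of the $S$ matrix.

Sokolov \cite{Sokolov} asked whether the decay law is a mixture of exponentials, and how the weight of the mixture is related to the resonance widths. He gave an exact answer for the Gaussian unitary ensemble (GUE) with $M$ perfectly coupled channels. With the time $\tau$ measured in units of the Heisenberg time, the decay law is
\begin{equation}\label{K}
K_M(\tau)=\frac{(1+\tau)^{-M}-(1-\tau)_+^M}{M\tau^2}\,,\qquad K_M(0)=1\,,
\end{equation}
where $u_+=\max(u,0)$. After the Heisenberg time this is a mixture with a positive weight, which can be expressed through the width distribution. Before that time the weight has, for $M\geq2$, a singular part as well.

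We give a short proof of these results. In discrete time, the amplitude to escape at step $n$ is a derivative of the trace of an $n$-th power. Its variance is therefore a single sum over hook-shaped Young diagrams, and this sum telescopes. The only outside inputs are textbook facts about Schur functions and about the levels and eigenvectors of closed systems. We state them where they are used.

\section{Decay law and decay rates}

Let $H$ be an $N\times N$ GUE matrix with density proportional to $\exp(-\frac N2\tr H^2)$. At the band centre the level spacing is $\pi/N$ and the Heisenberg time is $t_H=2N$. In terms of the dimensionless energy $x=t_HE$, the scattering matrix is
\begin{equation}\label{S}
S(x)=\frac{1-iR(x)}{1+iR(x)}\,,\qquad
R(x)=\frac12A^\dagger\Big(\frac{x}{2N}-H\Big)^{-1}A\,.
\end{equation}
Its poles correspond to the eigenvalues of $H-\frac i2AA^\dagger$. The $N\times M$ matrix $A$ describes perfect coupling in either of the two usual ways: it is fixed with $A^\dagger A=2$, or it is independent of $H$ and has independent centred complex Gaussian entries of variance $2/N$.

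The correlation function and the decay law are defined by
\begin{equation}\label{C}
C^{ba}(\omega)=\lim_{N\to\infty}\big\langle S^{ba}(-\omega/2)\,S^{ba}(\omega/2)^*\big\rangle
=\int_0^\infty d\tau\,e^{-i\omega\tau}K^{ba}(\tau)\,.
\end{equation}
The sign of $\omega$ is chosen to make $C^{ba}$ analytic in the lower half-plane. We shall see that $\langle S\rangle\to0$. Thus the transmission coefficients $T^c=1-|\langle S^{cc}\rangle|^2$ tend to one, and (\ref{C}) is already connected and normalized.

A distribution of decay rates is a weight $w$ whose Laplace transform ${\cal L}w(\tau)=\int_0^\infty d\gamma\,e^{-\gamma\tau}w(\gamma)$ gives the decay law. It is to be compared with
\begin{equation}\label{rho}
\rho_M(\gamma)=\frac{1}{(M-1)!\,\gamma^2}\int_0^\gamma d\nu\,\nu^Me^{-\nu}\,.
\end{equation}
Fyodorov and Sommers \cite{FS97} identified $\rho_M$ as the density of the scaled resonance widths $\gamma=t_H\Gamma$ at perfect coupling. As in \cite{Sokolov}, this identification serves to interpret the result. The proof uses only the expression (\ref{rho}).

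\medskip
\noindent{\bf Theorem} (Sokolov's decay law). {\it Fix $M\geq1$ in the perfectly coupled GUE model (\ref{S}). For all channels $a,b$, equal or not, and all real $\omega$, the limit (\ref{C}) exists, and $K^{ba}$ is the function $K_M$ of Eq.~(\ref{K}). Moreover:

(i) For $\tau\geq1$ one has $K_M={\cal L}w_>$ with the positive weight
\begin{equation}\label{wlong}
w_>(\gamma)=\frac1{M!}\int_0^\gamma d\nu\,(\gamma-\nu)\,\nu^{M-1}e^{-\nu}
=\frac1{M^2}\Big[\gamma^2\rho_M(\gamma)+\int_0^\gamma d\nu\,\nu^2\rho_M(\nu)\Big]\,.
\end{equation}
If $M\geq2$, this also equals $\frac1{M(M-1)}\int_0^\gamma d\nu\,\nu^2\rho_{M-1}(\nu)$.

(ii) For $0\leq\tau\leq1$ one has $K_M={\cal L}(\widetilde w+w_{\rm sing})$, where $\widetilde w=w_>+1-\gamma/M$ and, explicitly,
\begin{equation}\label{wshort}
\widetilde w(\gamma)=e^{-\gamma}\sum_{m=0}^{M-1}\Big(1-\frac mM\Big)\frac{\gamma^m}{m!}\,,\qquad
w_{\rm sing}(\gamma)=-\frac1M\sum_{m=0}^{M-2}(-1)^m\binom M{m+2}\delta^{(m)}(\gamma)\,.
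\end{equation}

(iii) The mean cross section $\langle\sigma\rangle=C^{ba}(0)$ equals $1/M$.}

\section{Earlier calculations}

The derivation in \cite{Sokolov} starts from the formula of Savin, Fyodorov and Sommers \cite{SFS}. For $a\neq b$ and a common transmission coefficient $T$, it reads
\begin{equation}\label{susy}
C(\omega)=\int_0^1\!d\mu_0\int_0^\infty\!d\mu_1\,
\frac{e^{-i\omega(\mu_0+\mu_1)}}{\mu_0+\mu_1}\,\frac{\eta^{M-2}}{\xi^{M+2}}\,
\frac{(2-T)\xi\eta-(1-T)(\xi+\eta)}{T}\,,
\end{equation}
with $\xi=1+T\mu_1$ and $\eta=1-T\mu_0$. Sokolov introduces two auxiliary integrations, Fourier transforms the resulting triple integral, and evaluates it at $T=1$. He also mentions an unpublished evaluation by Richter and coworkers.

If (\ref{susy}) is granted, one substitution can replace these steps. As noted in \cite{SFS}, the time is $\tau=\mu_0+\mu_1$. At fixed $\tau$ put $u=\eta/\xi=1-T\tau/\xi$, so that $du=-T^2\tau\,\xi^{-2}d\mu_0$. Then, for any $0<T\leq1$,
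\[
K(\tau)=\frac1{T^3\tau^2}\int_{u_0}^{1/(1+T\tau)}\!du\,u^{M-2}
\Big[(2-T)u-\frac{1-T}{T\tau}(1-u^2)\Big],\qquad
u_0=\frac{1-T\min(\tau,1)}{1+T(\tau-1)_+}\,.
\]
At $T=1$ this is (\ref{K}). The difficulty thus lies in (\ref{susy}) itself. Its derivation requires a Grassmann integral representation, a saddle point reduction to a $\sigma$ model, and integration over a manifold of supermatrices. The recent review \cite{Review} still obtains the correlation function by supersymmetry. The proof below does not use (\ref{susy}).

Its ingredients have the following sources. Scattering by a random unitary map was studied by Fyodorov and Sommers \cite{FS00}, after \.Zyczkowski and Sommers \cite{ZS} had found that truncated unitary matrices reproduce the GUE resonance statistics. The renewal identity we use is standard in quantum recurrence theory \cite{BGVW}. Hooks and orthogonality give the well-known proof of $\langle|\tr U^n|^2\rangle=\min(n,N)$ \cite{DE}. Schur functions were applied to random contractions by Fyodorov and Khoruzhenko \cite{FK}, and to transport moments, delay times and series for $S$-matrix correlations by Novaes \cite{Novaes}. Brouwer \cite{Brouwer} related the Hamiltonian and circular descriptions of $S$, and our cutoff argument is of the kind used by Aizenman and Warzel \cite{AW} for scaling limits of resolvents. What we add is the telescoping evaluation (\ref{pn}) and the resulting direct proof of the theorem.

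\section{Exact solution without supersymmetry}

\subsection{Scattering in discrete time}

Let $N>M$ and let $U$ be a Haar distributed $N\times N$ unitary matrix. Let $J$ be the $N\times M$ matrix whose columns are the basis vectors $e_1,\dots,e_M$, and let $P=1-JJ^\dagger$. The amplitudes to enter through one channel and first leave through a channel at step $n$ form the matrix
\[
B_n=J^\dagger U(PU)^{n-1}J\,.
\]
Put $B(z)=\sum_{n\geq1}z^nB_n=zJ^\dagger U(1-zPU)^{-1}J$. Inserting $1=P+JJ^\dagger$ between the factors of $U^n$ gives the renewal identity $J^\dagger(1-zU)^{-1}J=(1-B(z))^{-1}$. For $z=e^{ix/N}$ it can be rewritten in the form (\ref{S}):
\begin{equation}\label{SU}
S_U(x):=-B(z)=\frac{1-iR_U(x)}{1+iR_U(x)}\,,\qquad
R_U(x)=-iJ^\dagger\,\frac{1+zU}{1-zU}\,J\,.
\end{equation}
For real $x$ away from its poles, $R_U$ is Hermitian. So the rational function $B$ is unitary on $|z|=1$ and has no poles there. It has none in $|z|<1$ because $\|B_n\|\leq1$. Its series therefore converges on the circle, and Parseval's identity gives $\sum_nB_n^\dagger B_n=1$.

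Multiplying $U$ on the left or right by a permutation of the channels permutes the rows or columns of $B_n$. Hence $p_n=\langle|B_n^{ba}|^2\rangle$ is the same for all $a,b$. Multiplying $U$ by $e^{i\phi}$ multiplies $B_n$ by $e^{in\phi}$, so the $B_n$ are centred and mutually uncorrelated. Consequently
\begin{equation}\label{CU}
\langle S_U\rangle=0\,,\qquad
\big\langle S_U^{ba}(-\omega/2)\,S_U^{ba}(\omega/2)^*\big\rangle=\sum_{n\geq1}p_n\,e^{-i\omega n/N}\,,\qquad
\sum_{n\geq1}p_n=\frac1M\,.
\end{equation}

\subsection{The telescoping sum}

Let $s_\lambda(Y)$ be the Schur function of the eigenvalues of $Y$, and let $d_\lambda(m)=s_\lambda(1^m)$ be its value at $m$ ones. We write $\lambda=(k,l)$ for the hook whose row has length $k\geq1$ and whose column has length $l\geq1$. It has $k+l-1$ boxes. We need three standard facts \cite[Ch.~I]{Macdonald}. Two are the formulas
\begin{equation}\label{hooks}
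\tr Y^n=\sum_{k+l=n+1}(-1)^{l-1}s_{k,l}(Y)\,,\qquad
d_{k,l}(m)=\frac{\prod_{-l<j<k}(m+j)}{(k+l-1)\,(k-1)!\,(l-1)!}\,,
\end{equation}
where $s_{k,l}(Y)=0$ if $l$ exceeds the size of $Y$. The third is the branching rule: the coefficient of $t$ in $s_\lambda(t,1^m)$ is the sum of $d_{\lambda'}(m)$ over the diagrams $\lambda'$ obtained by removing one box from $\lambda$.

The $s_\lambda$ with at most $N$ rows are irreducible characters of the unitary group. Schur's orthogonality relations for matrix elements therefore give, for any $N\times N$ matrix $X$,
\begin{equation}\label{orth}
\big\langle s_\lambda(XU)\,s_{\lambda'}(XU)^*\big\rangle=\delta_{\lambda\lambda'}\,\frac{s_\lambda(XX^\dagger)}{d_\lambda(N)}\,.
\end{equation}

Choose $X=P+y\,e_1e_1^\dagger$ with complex $y$. The term of $\tr(XU)^n$ linear in $y$ is $nyB_n^{11}$. On the other hand, (\ref{hooks}) and (\ref{orth}) give
\[
\big\langle|\tr(XU)^n|^2\big\rangle=\sum_{k+l=n+1,\ l\leq N}\frac{s_{k,l}(|y|^2,1^{N-M})}{d_{k,l}(N)}\,.
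\]
Let $n\geq2$ and compare the coefficients of $yy^*$ by the branching rule. A hook $(k,l)$ with $n-1$ boxes arises from exactly two hooks with $n$ boxes, namely $(k+1,l)$ and $(k,l+1)$. It contributes only if $l\leq N-M$, and then both larger hooks have at most $N$ rows. So, with $k=n-l$ and $L=\min(n-1,N-M)$,
\begin{align*}
n^2p_n&=\sum_{l=1}^Ld_{k,l}(N-M)\Big[\frac1{d_{k+1,l}(N)}+\frac1{d_{k,l+1}(N)}\Big]\\
&=\frac n{n-1}\sum_{l=1}^L\frac{d_{k,l}(N-M)}{d_{k,l}(N)}\Big[\frac k{N+k}+\frac l{N-l}\Big]\,.
\end{align*}
Put $r_j=1-M/(N+j)$. The ratio of dimensions is $r_{1-l}\cdots r_{k-1}$, and the last bracket is $\frac NM(r_k-r_{-l})$. Thus the sum telescopes:
\[
\frac{Mn(n-1)}N\,p_n=\sum_{l=1}^L\big(r_{1-l}\cdots r_{n-l}-r_{-l}\cdots r_{n-l-1}\big)
=r_0\cdots r_{n-1}-r_{-L}\cdots r_{n-L-1}\,.
\]
If $n\leq N-M$, the last product is $r_{1-n}\cdots r_0$. Otherwise it vanishes, since $r_{M-N}=0$. Cancelling common factors in each product, we obtain for all $N>M$ and $n\geq2$
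\begin{equation}\label{pn}
p_n=\frac N{Mn(n-1)}\left[\prod_{c=1}^{M}\Big(1+\frac n{N-c}\Big)^{-1}-\prod_{c=0}^{M-1}\Big(1-\frac n{N-c}\Big)_+\right].
\end{equation}

In particular $Np_{\lceil N\tau\rceil}\to K_M(\tau)$ for every $\tau>0$. To see that no mass is lost, substitute $s=\tau/(1+\tau)$ in the first term of (\ref{K}):
\begin{equation}\label{mass}
M\int_\epsilon^\infty d\tau\,K_M(\tau)=\int_{\epsilon/(1+\epsilon)}^\epsilon\frac{ds}{s^2}\,(1-s)^M\longrightarrow1\qquad(\epsilon\to0)\,.
\end{equation}
The nonnegative functions $Np_{\lceil N\tau\rceil}$ and their limit thus all have integral $1/M$. By Scheff\'e's lemma the convergence holds in $L^1$. Hence the correlation function in (\ref{CU}) tends to $\int_0^\infty d\tau\,e^{-i\omega\tau}K_M(\tau)$.

\subsection{Return to the Gaussian ensemble}

We now show that $S$ and $S_U$ have the same limiting mean and correlation function. Write the eigenvalues of $H$ as $x_j/2N$, and those of $U$ as $e^{-ix_j/N}$ with $|x_j|\leq\pi N$. Let $\psi_j$ be the eigenvectors. Both reaction matrices have the form
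\begin{equation}\label{Rsum}
\sum_jf(x-x_j)\,v_jv_j^\dagger\,.
\end{equation}
For $R$ we have $f(u)=2/u$ and $v_j=\sqrt{N/2}\,A^\dagger\psi_j$. For $R_U$ we have $f(u)=N^{-1}\cot(u/2N)$ and $v_j=\sqrt N\,J^\dagger\psi_j$. The following classical facts hold in both ensembles \cite{AGZ,Meckes}.

(a) The levels $x_j$ form a determinantal process whose kernel is an orthogonal projection $\Pi$. As $N\to\infty$ they converge in law to the sine process of density $1/2\pi$. Their mean density $\varrho$ is even and bounded uniformly in $N$.

(For $U$ the density is constant. For $H$ it is $(8N)^{-1/2}\sum_{k<N}h_k^2(x/\sqrt{8N})$, with $h_k$ the Hermite functions, and Mehler's formula gives $\sum_{k<N}h_k^2\leq e\sum_ke^{-k/N}h_k^2\leq e\,[\pi(1-e^{-2/N})]^{-1/2}=O(\sqrt N)$.)

(b) The eigenvector matrix can be taken Haar distributed and independent of the levels. Hence the $v_j$ are exchangeable and independent of the levels, $\langle|v_j|^4\rangle\leq M(M+1)$, and any fixed number of them converge in law to independent standard complex Gaussian vectors. For Gaussian $A$ they are exactly such vectors.

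Fix real $x,x'$ and a cutoff $\Lambda>1+2|x|+2|x'|$. First keep in (\ref{Rsum}) only the terms with $|x_j|\leq\Lambda$. Almost surely the sine process has finitely many points in this interval and none at $x$, $x'$ or $\pm\Lambda$. Also $f(u)\to2/u$ locally uniformly for $u\neq0$. By (a) and (b), the truncated sums at $x$ and $x'$ therefore have a joint limit law, which is the same in the two ensembles.

The remainder is $D=\sum_jg(x_j)v_jv_j^\dagger$, where $g(y)=f(x-y)$ for $|y|>\Lambda$ and $g(y)=0$ otherwise. Put $\alpha=\langle|v_1|^4\rangle$ and $\alpha'=\langle|v_1^\dagger v_2|^2\rangle\leq\alpha$. By (b),
\begin{equation}\label{tail}
\langle\tr D^2\rangle=\alpha'\Big\langle\Big(\sum_jg(x_j)\Big)^2\Big\rangle+(\alpha-\alpha')\int g^2\varrho
\leq\alpha\Big[\Big(\int g\varrho\Big)^2+\int g^2\varrho\Big]\,.
\end{equation}
The inequality holds because, by (a), the variance of $\sum_jg(x_j)$ equals $\int g^2\varrho-\tr(\Pi g\Pi)^2\leq\int g^2\varrho$.

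The function $f$ is odd and obeys $f(u)=O(1/|u|)$ and $f'(u)=O(1/u^2)$ uniformly in $N$. For the cotangent this holds on $|u|\leq3\pi N/2$, which contains all the arguments that occur. On the support of $\varrho$ we thus have $g(y)=O(1/|y|)$ and $g(y)+g(-y)=O(1/y^2)$. Since $\varrho$ is even and bounded, both integrals in (\ref{tail}) are $O(1/\Lambda)$. So $\langle\|D\|\rangle=O(\Lambda^{-1/2})$ uniformly in $N$, and likewise at $x'$.

On Hermitian matrices the map $R\mapsto S=2(1+iR)^{-1}-1$ takes unitary values, and the resolvent identity gives $\|S-S'\|\leq2\|R-R'\|$. Dropping the remainders therefore changes $\langle S^{ba}(x)\rangle$ and $\langle S^{ba}(x)S^{ba}(x')^*\rangle$ by $O(\Lambda^{-1/2})$ in either ensemble. Letting $N\to\infty$ and then $\Lambda\to\infty$, we see that the difference between the two ensembles tends to zero for both averages. This proves $\langle S\rangle\to0$ and $K^{ba}=K_M$.

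\subsection{Long times}

For $\tau\geq1$ only the first term of (\ref{K}) is present. Denote it by
\[
F(\tau)=\frac1{M\tau^2(1+\tau)^M}\,.
\]
Thus $K_M(\tau)\sim\tau^{-M-2}/M$ at infinity. The Laplace transform of $\gamma^me^{-\gamma}$ is $m!\,(1+\tau)^{-m-1}$, and integration from $0$ to $\gamma$ divides a transform by $\tau$. The first expression in (\ref{wlong}) is the twice repeated integral of $\gamma^{M-1}e^{-\gamma}/M!$, so its transform is $F$ for all $\tau>0$. The same rules give ${\cal L}(\gamma^2\rho_M)=M\tau^{-1}(1+\tau)^{-M-1}$, whence
\[
F=\frac1{M^2}\Big(1+\frac1\tau\Big){\cal L}(\gamma^2\rho_M)\,,\qquad
F=\frac{{\cal L}(\gamma^2\rho_{M-1})}{M(M-1)\,\tau}\quad(M\geq2)\,.
\]
Uniqueness of the Laplace transform proves (i).

\subsection{Short times}

Collecting the principal parts of $F$ at $\tau=0$ and $\tau=-1$ gives
\[
F(\tau)=\frac1{M\tau^2}-\frac1\tau+\sum_{m=0}^{M-1}\frac{1-m/M}{(1+\tau)^{m+1}}\,.
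\]
The sum is the transform of the function $\widetilde w$ in (\ref{wshort}), so $w_>=\gamma/M-1+\widetilde w$. For $\tau\leq1$ the rest of $K_M$ is a polynomial:
\begin{equation}\label{poly}
K_M-{\cal L}\widetilde w=\frac{1-M\tau-(1-\tau)^M}{M\tau^2}=-\frac1M\sum_{m=0}^{M-2}(-1)^m\binom M{m+2}\tau^m\,.
\end{equation}
Since ${\cal L}\delta^{(m)}=\tau^m$, this proves (ii). At $\tau=0$ the regular and singular parts contribute $(M+1)/2$ and $-(M-1)/2$. No single weight can serve for all $\tau>0$, because a Laplace transform is analytic, whereas the $M$-th derivative of $K_M$ jumps at $\tau=1$.

The many-channel behaviour also follows. For $\tau\leq1$,
\[
K_M(\tau)=(1+\tau)^{-M}\,\frac1M\sum_{j=0}^{M-1}(1-\tau^2)^j
\]
lies between $(1-\tau)^M$ and $(1+\tau)^{-M}$. Hence $K_M(\tau)=\exp[-M\tau+O(M\tau^2)]$ for $\tau\leq1/2$, which is decay at the Weisskopf rate $M$. At $\tau=s/\sqrt M$ with fixed $s>0$, the ratio $K_M(\tau)/e^{-M\tau}$ tends to $\sinh(s^2/2)/(s^2/2)$ as $M\to\infty$. Deviations thus appear on the scale $M^{-1/2}$ discussed in \cite{SS,Sokolov}.

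\subsection{Mean cross section}

Statement (iii) is Eq.~(\ref{mass}). The part of the cross section due to long times is found by setting $\tau=1+2s/M$:
\[
\int_1^\infty d\tau\,K_M(\tau)=\frac{2^{1-M}}{M^2}\int_0^\infty\frac{ds}{(1+2s/M)^2(1+s/M)^M}\sim\frac{2^{1-M}}{M^2}\qquad(M\to\infty)\,,
\]
by dominated convergence. The part due to the singular weight is the integral of (\ref{poly}) over $[0,1]$. After integration by parts it equals
\[
1-\frac1M-\int_0^1d\tau\,\frac{1-(1-\tau)^{M-1}}\tau=-\sum_{m=2}^M\frac1m\,.
\]
The regular weights therefore contribute $1/M+\sum_{m=2}^M1/m$, as found in \cite{Sokolov}.

\section{Conclusions}

For the GUE with any fixed number of perfectly coupled channels, Sokolov's decay law follows from one telescoping sum and one second moment estimate. The decay rate distributions and their relation to the width density are then read off from a rational function. The calculation also gives the exact escape probabilities (\ref{pn}) of a random unitary map of finite size, and it explains the break at the Heisenberg time. The second term of the decay law comes from the hook consisting of a single column, and it vanishes once that column is longer than the number of internal states.

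\end{document}
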